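# Maintaining Nearly Minimum-Cost Assignments Online with Few Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients arrive one at a time and must all be kept assigned to servers of limited capacity. The costs are arbitrary nonnegative numbers, an assignment is assumed to exist at all times, and earlier clients may be reassigned. For $0<\epsilon\le 1$, we give a deterministic algorithm whose assignment costs at most $1+\epsilon$ times the minimum after every arrival. It makes $O(\epsilon^{-1}n\log^5 n\,\log(2\rho))$ reassignments in total during $n$ arrivals, where $\rho$ is the ratio of the final minimum cost to the first positive one. No triangle inequality is needed, and no capacity is exceeded. For $\rho\ge3$, some instances require $\Omega(n\min\{n,\epsilon^{-1}\log\rho\})$ reassignments. The upper bound remains valid when the server capacities are replaced by any matroid constraint, and it extends to minimum-cost flows with unit capacities and arriving supplies.

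Key Words and Phrases: Approximate optimality, assignment problem, matroid intersection, minimum-cost flow, online algorithm, recourse

## 1. *Introduction*

The *online assignment problem* asks for a cheap assignment of clients to servers to be maintained while the clients arrive. An arrival may force earlier clients to move, either to make room or to keep the cost low. The aim is to move few of them. In the language of network flows, we pay for the total length of the augmenting paths used and of the negative cycles canceled.

We state bounds in terms of $n\ge2$, the number of clients; $\epsilon\in(0,1]$, the permitted relative error; and $\rho$, the ratio of the final minimum cost to the first positive minimum cost. We put $\rho=1$ if the minimum cost stays zero. If the costs are integers between $0$ and $C\ge1$, then $\rho\le nC$. Solving the problem afresh at each arrival takes at most $n^2$ reassignments. Keeping an exact optimum can require $\Omega(n^2)$, even when $C\le n$.

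The problem without costs is well understood. Grove et al. [11] introduced it and proved a lower bound of $\Omega(n\log n)$. Bosek et al. [3] obtained an upper bound of $O(n^{3/2})$. Bernstein et al. [1] showed that the shortest augmenting path rule makes only $O(n\log^2n)$ reassignments. Buchbinder et al. [4] extended this bound to an arbitrary matroid constraint on the side of the servers.

The published results with costs take one of two forms. In the first, the costs are distances in a metric space. Gupta et al. [13] maintain an $O(\log n)$-approximation in any metric with $O(n\log n)$ reassignments. On the line, a constant factor is attainable with the same number of reassignments [13, 16], and there are recent improvements [19, 20]. In the second form, the online algorithm has more capacity than the solution it is compared with. Gupta et al. [12] and Krishnaswamy et al. [15] bound the total cost of rerouting a flow when capacities may be exceeded by factors of $2+\epsilon$ and $1+\epsilon$, respectively. We know of no earlier nontrivial bound on reassignments for arbitrary costs and exact capacities.

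We show that neither a metric nor extra capacity is needed. For arbitrary nonnegative costs, a deterministic algorithm can stay within a factor of $1+\epsilon$ of the minimum cost using

$$O(\epsilon^{-1}n\log^5 n\,\log(2\rho))$$

reassignments. For fixed $\epsilon$ and polynomially bounded integer costs, this is an amortized polylogarithmic number per client. We prove the bound in the matroid setting of [4]. The factor $\epsilon^{-1}\log\rho$ is unavoidable as long as it is less than $n$.

Our starting point is the work of Goldberg and Tarjan [10]. They identified minimum-mean cycle canceling as the weighted counterpart of the shortest augmenting path rule [6]. They also interpreted the mean cost of a cycle as its profit per arc changed. This suggests charging a *toll* for each reassignment and canceling only those cycles that pay for their tolls. Surcharges of this kind appear in the matching algorithms of Gabow and Tarjan [9] and Raghvendra [17].

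A single toll of the natural size is not enough, as it can lead to $\Omega(n^{3/2})$ reassignments. Our algorithm uses logarithmically many tolls and stores one earlier assignment for each. It handles an arrival by repairing a recent assignment under a high toll. If that is too expensive, it retreats to an older assignment and a lower toll. The nesting resembles the batching in [13], but our batches are determined by cost and not by size.

The analysis rests on one inequality, Theorem 3.4. It bounds the price of repairing *any* assignment, for *any* batch of arrivals, by the increase of a potential plus a small fraction of the current cost. The potential depends only on the input. The idea of measuring spare capacity by a fractional solution that is independent of the algorithm comes from [1] and [4]. The new difficulty is that, in the presence of costs, a cheap augmenting path can enter a region with almost no spare capacity. We show that it can get there only by undoing expensive assignments, and this limits the total damage within a batch.

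Section 2 defines repairs, and Section 3 analyzes them. Section 4 presents the algorithm and its application to flows. Section 5 gives lower bounds, and Section 6 lists some extensions and questions.

## 2. *Online Assignments, Tolls, and Repairs*

Clients $1,2,\ldots$ arrive in order. Client $i$ brings a finite set $E_i$ of *options*, and these sets are disjoint. Each option $e$ has a real *cost* $c(e)\ge0$. There is a matroid on the set of all options, with rank function $r$. At time $t$ the algorithm may test subsets of $E_1\cup\dots\cup E_t$ for independence.

An *assignment at time $t$* is an independent set consisting of exactly one option of each of the clients $1,\ldots,t$. We assume that one exists for every $t$, and we write $\mathrm{opt}(t)$ for the minimum cost. Since assignments can be restricted to earlier times, $\mathrm{opt}(t)$ is nondecreasing. A *reassignment* is a change in the option of a client from one time to the next.

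In the *bipartite case*, each option names a server, and a set is independent if it overloads no server. A minimum-cost assignment is then a minimum-cost circulation, and it can be computed by cycle canceling [10]. In general it can be computed by weighted matroid intersection [8]. Both methods are strongly polynomial.

Let $E$ be the set of options present at a given time. For a vector $x$ on $E$ we write $x(S)=\sum_{e\in S}x(e)$. The *matroid polytope* is

$$P=\{x\ge0 \mid x(S)\le r(S)\ \text{ for all } S\subseteq E\}.$$

We need two classical facts. The first follows from the matroid intersection theorem, and the second is the optimality condition for the greedy algorithm.

THEOREM 2.1 [5]. (a) *The polytope $\{x\in P\mid x(E_i)=1\text{ for all } i\}$ is the convex hull of the assignments.*

(b) *Suppose $x$ maximizes a weight function $w$ over $P$. Then $w(e)\ge0$ whenever $x(e)>0$. Moreover, $x(S)=r(S)$ for every set of the form $S=\{e\mid w(e)>\lambda\}$ with $\lambda\ge0$.*

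Let $M$ be an assignment at time $s$ and $M'$ an assignment at a time $t\ge s$. Then $|M'\setminus M|$ counts the clients that have moved or have arrived in between. For $\kappa>0$, we call $M$ *$\kappa$-optimal* if

$$c(M)\le c(M')+\kappa\,|M'\setminus M| \tag{1}$$

for every assignment $M'$ at time $s$. By restriction, (1) then holds for all later assignments $M'$ as well. A $\kappa$-optimal assignment is also $\kappa'$-optimal for each $\kappa'>\kappa$.

In the bipartite case, (1) says that no residual cycle saves more than $\kappa$ per client moved. This is the approximate optimality of Tardos [18] and Bertsekas [2], in its formulation by cycle means [10, Theorem 3.3], with the length of a cycle counted in clients.

A *$\kappa$-repair of $M$ at time $t$* is an assignment $M'$ at time $t$ that minimizes $c(M')+\kappa|M'\setminus M|$. We denote this minimum by $\mathrm{rep}_\kappa(M,t)$. To compute a repair, add the toll $\kappa$ to the cost of every option outside $M$ and find a minimum-cost assignment.

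LEMMA 2.2. *Every $\kappa$-repair is $\kappa$-optimal.*

PROOF. Let $M'$ be a $\kappa$-repair of $M$, and let $M''$ be another assignment at the same time as $M'$. Then

$$c(M')-c(M'')\le\kappa\bigl(|M''\setminus M|-|M'\setminus M|\bigr)\le\kappa|M''\setminus M'|.\qquad\square$$

## 3. *Analysis of Repairs*

We shall compare a repair with a fractional solution in which clients reserve more capacity than they need. The first lemma turns the difference between two fractional solutions into a flow. It expresses the gross substitutes property [14] of matroids in the form we need.

LEMMA 3.1. *Suppose $y$ maximizes a weight function $u$ over $P$, and $x$ maximizes a weight function $v$ over $P$. Let $E^+=\{e\mid x(e)>y(e)\}$ and $E^-=\{e\mid x(e)<y(e)\}$. There are numbers $g(e,e')\ge0$, defined for $e\in E^+$ with $u(e)>0$ and for $e'\in E^-$, such that*

$$\sum_{e'}g(e,e')=x(e)-y(e),\qquad \sum_{e}g(e,e')\le y(e')-x(e'),$$

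*and $g(e,e')>0$ only if $u(e')\ge u(e)$ and $v(e')\le v(e)$.*

PROOF. Let $S$ be a nonempty subset of $E^+$ on which $u$ is positive, and let

$$A=\bigcup_{e\in S}\{e'\in E\mid u(e')\ge u(e),\ v(e')\le v(e)\}.$$

By the supply–demand theorem [7], it is enough to show that $(x-y)(S)\le(y-x)(A\cap E^-)$ for every such $S$. Since $S\subseteq A\cap E^+$, this follows from $x(A)\le y(A)$, which we now prove.

If $e,f\in S$ are distinct and satisfy $u(e)\ge u(f)$ and $v(e)\le v(f)$, then removing $e$ from $S$ leaves $A$ unchanged. After all such removals, the remaining elements $e_1,\ldots,e_k$ can be ordered so that

$$u(e_1)>\dots>u(e_k)>0,\qquad v(e_1)>\dots>v(e_k)\ge0.$$

The last inequality holds because $x(e_k)>0$. Define

$$U_j=\{e\mid u(e)\ge u(e_j)\},\qquad V_j=\{e\mid v(e)>v(e_j)\},$$

and put $U_0=\emptyset$ and $V_{k+1}=E$. Both chains are increasing, and $A=\bigcup_{j=1}^k(U_j\setminus V_j)$. Theorem 2.1(b) gives $y(U_j)=r(U_j)$ and $x(V_j)=r(V_j)$ for $1\le j\le k$.

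The sets $(U_j\setminus U_{j-1})\setminus V_j$ partition $A$. Applying submodularity to $U_j$ and $U_{j-1}\cup V_j$, we get

$$
\begin{aligned}
y(A)&\ge\sum_{j=1}^k\bigl[r(U_j)-r(U_{j-1}\cup(U_j\cap V_j))\bigr]\\
&\ge\sum_{j=1}^k\bigl[r(U_j\cup V_j)-r(U_{j-1}\cup V_j)\bigr].
\end{aligned}
$$

The sets $(V_{j+1}\setminus V_j)\cap U_j$ also partition $A$. Applying submodularity to $U_j\cup V_j$ and $V_{j+1}$, we get

$$
\begin{aligned}
x(A)&\le\sum_{j=1}^k\bigl[r(V_j\cup(U_j\cap V_{j+1}))-r(V_j)\bigr]\\
&\le\sum_{j=1}^k\bigl[r(U_j\cup V_j)-r(U_j\cup V_{j+1})+r(V_{j+1})-r(V_j)\bigr].
\end{aligned}
$$

The terms $r(V_{j+1})-r(V_j)$ add up to $r(E)-r(V_1)=r(U_k\cup V_{k+1})-r(U_0\cup V_1)$. Hence the upper bound on $x(A)$ equals the lower bound on $y(A)$. $\square$

The second lemma says that flow cannot pass through many vertices that have supplies of their own. All logarithms written $\log$ have base two.

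LEMMA 3.2. *Let $g$ be a positive function on the arcs of an acyclic directed multigraph with a sink $z$, and let $g$ carry at most $Z$ units into $z$. Suppose every other vertex is of one of two kinds:*

- *an* old *vertex $j$ has inflow at most $1$ and net outflow at least $\eta_j$, where $0\le\eta_j\le1$;*
- *a* new *vertex has net outflow at least $\delta$, where $\delta>0$.*

*Let $\ell$ be a nonnegative length function on the arcs. Then there are paths $\Pi_i$ from the new vertices $i$ to $z$ such that*

$$\eta(\Pi_i)\le\log(2Z/\delta)\ \text{ for each } i,\qquad \sum_i\ell(\Pi_i)\le\frac2\delta\sum_a g(a)\ell(a).$$

*Here $\eta(\Pi)$ is the sum of $\eta_j$ over the old vertices of $\Pi$.*

PROOF. From each new vertex $i$, start a random walk $\Gamma_i$ that leaves each vertex along an arc chosen with probability proportional to $g$. Every vertex other than $z$ that the walk can reach has positive outflow, so the walk ends at $z$.

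If $\Gamma_i$ uses an arc $a$, let $X_i(a)=2^{\eta(\Gamma')}$, where $\Gamma'$ is the part of $\Gamma_i$ up to and including the tail of $a$. Otherwise let $X_i(a)=0$. Put $W(a)=\delta\sum_i\mathbf E[X_i(a)]$.

We show that $W\le g$ by induction in topological order. Consider a vertex $j\ne z$ with inflow $I$. If $j$ is new, the total of $W$ on its outgoing arcs is at most $I+\delta$. If $j$ is old, the total is at most $2^{\eta_j}I\le(1+\eta_j)I\le I+\eta_j$. In both cases it is at most the outflow of $j$, and it is divided among the outgoing arcs in proportion to $g$. This completes the induction.

Since $X_i(a)\ge1$ whenever $\Gamma_i$ uses $a$, we obtain

$$\delta\sum_i\mathbf E[\ell(\Gamma_i)]\le\sum_ag(a)\ell(a).$$

Summing $W$ over the arcs into $z$ gives $\mathbf E[2^{\eta(\Gamma_i)}]\le Z/\delta$ for each $i$. By Markov's inequality, $\eta(\Gamma_i)\le\log(2Z/\delta)$ with probability at least $1/2$. Let $\Pi_i$ be a shortest outcome with this property. Then $\ell(\Pi_i)\le2\,\mathbf E[\ell(\Gamma_i)]$. $\square$

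We can now define the potential. Fix a toll $\kappa>0$, a number $\gamma\in(0,1)$, and an integer $N\ge2$ that bounds the number of clients. Let

$$L=\log(16N^2),\qquad \sigma=\frac{4L\ln N}{\gamma},\qquad \phi(\eta)=\sigma\kappa\ln\frac{1+1/N}{\eta+1/N}\quad(0\le\eta\le1).$$

Observe that $\sigma\ge L$. We allow client $i$ to take a *reserve* $\eta_i$ in addition to its one unit, and we charge it $\phi(\eta_i)$, which is large when the reserve is small. For $t\le N$, let

$$R(t)=\min\Bigl\{c\cdot x+\sum_{i\le t}\phi(\eta_i)\ \Bigm|\ x\in P,\ \ x(E_i)=1+\eta_i,\ \ 0\le\eta_i\le1\ \ (i\le t)\Bigr\},$$

where $P$ is the matroid polytope at time $t$. The *potential* is

$$\Psi_\kappa(t)=4R(t)+(L+2)\kappa t.$$

It is used only in the analysis.

LEMMA 3.3. *The potential is nonnegative and nondecreasing in $t$, and*

$$\Psi_\kappa(t)\le4\,\mathrm{opt}(t)+O(\gamma^{-1}\kappa N\log^3N).$$

PROOF. Both $c$ and $\phi$ are nonnegative, and a feasible solution can be restricted to fewer clients. This gives the first assertion. A minimum-cost assignment with all reserves zero shows that $R(t)\le\mathrm{opt}(t)+\sigma\kappa t\ln(N+1)$. $\square$

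THEOREM 3.4. *Let $s<t\le N$, and let $M$ be any assignment at time $s$. Then*

$$(1-\gamma)\,\mathrm{rep}_\kappa(M,t)\le c(M)+\Psi_\kappa(t)-\Psi_\kappa(s).$$

PROOF. Call the clients $1,\ldots,s$ *old* and the other $k=t-s$ clients *new*. Let $c'(e)=c(e)+\kappa$ if $e$ belongs to an old client and $e\notin M$. Let $c'(e)=c(e)$ for all other options.

*Interpolation.* We introduce the new clients gradually. For $\alpha,\beta\in[0,1]$, define

$$F(\alpha)=\min\{c'\cdot y\mid y\in P,\ \ y(E_i)=1\ (i\text{ old}),\ \ y(E_i)=\alpha\ (i\text{ new})\},$$

$$
\begin{aligned}
G(\beta)=\min\Bigl\{c\cdot x+\sum_{i\text{ old}}\phi(\eta_i)\ \Bigm|\ &x\in P,\ \ x(E_i)=\beta\ (i\text{ new}),\\
&x(E_i)=1+\eta_i,\ \ 0\le\eta_i\le1\ (i\text{ old})\Bigr\}.
\end{aligned}
$$

Both functions are convex. They are finite and nondecreasing, because the coordinates of the new clients can be scaled down. The function $F$ is continuous and piecewise linear. By Theorem 2.1(a) and the definitions,

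$$F(0)\le c(M),\qquad F(1)+\kappa k=\mathrm{rep}_\kappa(M,t),\qquad G(0)=R(s),\qquad G(1)\le R(t). \tag{2}$$

Fix $\alpha\in(0,1)$, and put $\delta=(1-\alpha)/2$ and $\beta=\alpha+\delta$. We assume that $F'(\alpha)$ and $G'(\beta)$ exist, which is true for almost every $\alpha$. Our goal is to bound the first derivative in terms of the second.

*Prices.* Let $y$ and $(x,\eta)$ attain $F(\alpha)$ and $G(\beta)$. The constraints are linear, so there are Lagrange multipliers for the equations of the clients. Call them $p_i$ in the first problem and $q_i$ in the second. For $e\in E_i$, let

$$u(e)=p_i-c'(e),\qquad v(e)=q_i-c(e).$$

Then $y$ maximizes $u$ over $P$, $x$ maximizes $v$ over $P$, and

$$F'(\alpha)=\sum_{i\text{ new}}p_i,\qquad G'(\beta)=\sum_{i\text{ new}}q_i. \tag{3}$$

Every client $i$ has an option with $x(e)>0$, so $q_i\ge0$ by Theorem 2.1(b).

For an old client $j$, the reserve $\eta_j$ minimizes $\phi(\eta)+q_j\eta$ on $[0,1]$. Thus either $\eta_j=1$ or $q_j\ge\sigma\kappa/(\eta_j+1/N)$. In both cases,

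$$\kappa\le\Bigl(\eta_j+\frac1N\Bigr)\Bigl(\kappa+\frac{q_j}{\sigma}\Bigr). \tag{4}$$

*A flow on the clients.* Apply Lemma 3.1, and form a network whose vertices are the clients and a sink $z$. It has two kinds of arcs.

- If $g(e,e')>0$, where $e\in E_i$ and $e'\in E_j$, there is an arc from $i$ to $j$ with flow $g(e,e')$ and length $c(e')$.
- If $e\in E_i\cap E^+$ and $u(e)\le0$, there is an arc from $i$ to $z$ with flow $x(e)-y(e)$ and length zero.

The outflow of client $i$ is $(x-y)(E_i\cap E^+)$. Its inflow is at most $(y-x)(E_i\cap E^-)\le1$. Its net outflow is therefore at least $x(E_i)-y(E_i)$, which is $\eta_i$ if $i$ is old and $\delta$ if $i$ is new. The flow into $z$ is at most $x(E)\le2N$. The sum of flow times length is at most $c\cdot y\le F(1)$.

Cancel all cycles of flow, including loops, and delete the arcs left without flow. This preserves net outflows and all the upper bounds just stated. The network now satisfies the hypotheses of Lemma 3.2 with $Z=2N$.

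*Prices along a path.* Put $p_z=q_z=0$. For an arc from $i$ to $j$ of the first kind, we have $u(e)\le u(e')$ and $v(e)\ge v(e')$. Since $c'\ge c\ge0$, it follows that

$$p_i-q_i\le p_j-q_j+c'(e)-c(e),\qquad q_j\le q_i+c(e'). \tag{5}$$

The first inequality also holds, with $j=z$, for an arc of the second kind, because there $u(e)\le0\le v(e)$. The difference $c'(e)-c(e)$ is at most $\kappa$ if $i$ is old and is zero if $i$ is new.

Let $\Pi$ be a path from a new client $i$ to $z$ that contains $h$ old clients. Summing the first inequality of (5) along $\Pi$ gives

$$p_i\le q_i+\kappa h. \tag{6}$$

By the second inequality of (5), every client $j$ on $\Pi$ has $q_j\le q_i+\ell(\Pi)$. Summing (4) over the $h\le N$ old clients of $\Pi$ therefore gives

$$\kappa h\le\bigl(\eta(\Pi)+1\bigr)\Bigl(\kappa+\frac{q_i+\ell(\Pi)}{\sigma}\Bigr). \tag{7}$$

*Case 1: $\alpha\le1-1/N$.* Here $\delta\ge1/(2N)$. The paths of Lemma 3.2 satisfy $\eta(\Pi_i)+1\le L$ and $\sum_i\ell(\Pi_i)\le2F(1)/\delta$. We sum (6) over the new clients and use (3), (7), and $L\le\sigma$. The result is

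$$F'(\alpha)\le2G'(\beta)+L\kappa k+\frac{4L}{\sigma(1-\alpha)}F(1).$$

*Case 2: $\alpha>1-1/N$.* Every new client has a path to $z$. Using only $h\le N$ in (6), we get

$$F'(\alpha)\le G'(\beta)+N\kappa k.$$

*Integration.* Since $\beta=(1+\alpha)/2$ and $G$ is nondecreasing,

$$\int_0^1G'(\beta)\,d\alpha\le2\bigl(G(1)-G(0)\bigr).$$

The coefficient of $F(1)$ in Case 1 integrates to $4L(\ln N)/\sigma=\gamma$. Hence

$$F(1)-F(0)\le4\bigl(G(1)-G(0)\bigr)+(L+1)\kappa k+\gamma F(1).$$

Together with (2), this yields

$$(1-\gamma)\,\mathrm{rep}_\kappa(M,t)\le c(M)+4\bigl(R(t)-R(s)\bigr)+(L+2)\kappa k.\qquad\square$$

## 4. *An Algorithm with Few Reassignments*

Each application of Theorem 3.4 loses a fraction $\gamma$ of the cost, so we cannot afford a long chain of repairs. The *repair-and-retreat algorithm* keeps its assignment within a logarithmic number of repairs of one that was exactly optimal.

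The algorithm works in *phases*. When a phase begins at time $t$, we let $N$ be the least power of two greater than $t$, and we set

$$B=\mathrm{opt}(t),\qquad D=\log N,\qquad \Delta=\epsilon B/D,\qquad \kappa_d=2^d\Delta/N\quad(0\le d\le D).$$

If $B=0$, we use $\Delta=1$ instead, and all options of positive cost are ignored when assignments are chosen during the phase.

The algorithm stores *checkpoints* $M_0,\ldots,M_D$. These are assignments at times $t_0\le\dots\le t_D$, and $M_D$ is the assignment in use. The arrival of client $t$ is handled by the first of the following steps that applies.

*Step 1 [begin a phase].* If $t=1$, $t=N$, or $\mathrm{opt}(t)>2B$, begin a new phase. Set every checkpoint equal to one minimum-cost assignment at time $t$.

*Step 2 [repair].* Find the largest $d\in\{1,\ldots,D\}$, if there is one, such that

$$\mathrm{rep}_{\kappa_d}(M_{d-1},t)\le c(M_{d-1})+\Delta. \tag{8}$$

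Set each of $M_d,\ldots,M_D$ equal to one $\kappa_d$-repair of $M_{d-1}$ at time $t$.

*Step 3 [reoptimize].* Set every checkpoint equal to one minimum-cost assignment at time $t$.

An arrival handled in Step 2 has *level* $d$, and one handled in Step 3 has level $0$. At all times $t$ of a phase,

$$t<N,\qquad \mathrm{opt}(t)\le2D\Delta/\epsilon. \tag{9}$$

LEMMA 4.1. *After each arrival $t$, the checkpoints satisfy $c(M_d)\le\mathrm{opt}(t)+d\Delta$ for $d\ge0$, and $|M_d\setminus M_{d-1}|\le2N/2^d$ for $d\ge1$.*

PROOF. The algorithm maintains the inequality

$$c(M_d)+\kappa_d|M_d\setminus M_{d-1}|\le c(M_{d-1})+\Delta\qquad(1\le d\le D). \tag{10}$$

Indeed, whenever either checkpoint is replaced, the two become equal or (8) holds. Since $c(M_0)=\mathrm{opt}(t_0)\le\mathrm{opt}(t)$, the first assertion follows.

The checkpoint $M_{d-1}$ is either a minimum-cost assignment or a repair with toll at most $\kappa_{d-1}$. By Lemma 2.2 it is $\kappa_{d-1}$-optimal, so

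$$c(M_{d-1})\le c(M_d)+\kappa_{d-1}|M_d\setminus M_{d-1}|.$$

Adding this to (10) gives $(\kappa_d/2)\,|M_d\setminus M_{d-1}|\le\Delta$, which is the second assertion. $\square$

LEMMA 4.2. *An arrival of level $d$ causes at most $6N/2^d$ reassignments.*

PROOF. For $d=0$ this holds because there are fewer than $N$ clients. For $d\ge1$, let $M'$ be the new assignment and let $M_0,\ldots,M_D$ be the checkpoints before the arrival. If a client is reassigned, at least one of its two options lies outside $M_{d-1}$. By Lemma 4.1, applied before and after the arrival, the number of such clients is at most

$$|M'\setminus M_{d-1}|+\sum_{j=d}^D|M_j\setminus M_{j-1}|\le\frac{2N}{2^d}+\frac{4N}{2^d}.\qquad\square$$

LEMMA 4.3. *A phase contains $O(2^d\epsilon^{-1}\log^4N)$ arrivals of level $d$.*

PROOF. There are fewer than $N=2^D$ arrivals in all, so we may assume $d<D$. Let $\Psi$ be the potential of Section 3 for the parameters $N$, $\kappa=\kappa_{d+1}$, and $\gamma=\epsilon/(6D)$. If $B=0$, it is defined for the instance consisting of the options of zero cost.

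Suppose arrival $t$ has level $d$, and let $M_d$ and $t_d$ have their values before this arrival. Test (8) failed for $d+1$, so $\mathrm{rep}_{\kappa_{d+1}}(M_d,t)>c(M_d)+\Delta$. Lemma 4.1 and (9) give $c(M_d)+\Delta\le3D\Delta/\epsilon$. By Theorem 3.4,

$$\Psi(t)-\Psi(t_d)>\Delta-\gamma\bigl(c(M_d)+\Delta\bigr)\ge\Delta/2.$$

The arrival resets $t_d$ to $t$, and $t_d$ never decreases. The intervals $(t_d,t]$ belonging to different arrivals of level $d$ are therefore disjoint. Their number is at most $2\Psi(T)/\Delta$, where $T$ is the last time of the phase. By Lemma 3.3, (9), and $\kappa_{d+1}N=2^{d+1}\Delta$, this is

$$O\bigl(D/\epsilon+(D/\epsilon)\,2^d\log^3N\bigr).\qquad\square$$

THEOREM 4.4. *Let the costs be nonnegative, let the matroid be arbitrary, and suppose an assignment exists at every time. For $0<\epsilon\le1$, the repair-and-retreat algorithm holds an assignment of cost at most $(1+\epsilon)\,\mathrm{opt}(t)$ at every time $t$. For every $n\ge2$, it makes*

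$$O(\epsilon^{-1}n\log^5n\,\log(2\rho))$$

*reassignments during the first $n$ arrivals. Each of these arrivals requires $O(\log n)$ minimum-cost assignment computations.*

PROOF. If $B>0$, Lemma 4.1 gives $c(M_D)\le\mathrm{opt}(t)+\epsilon B\le(1+\epsilon)\,\mathrm{opt}(t)$. If $B=0$, the assignment has cost zero. An arrival requires one optimum and at most $D$ repairs.

Step 1 makes fewer than $N$ reassignments. By Lemmas 4.2 and 4.3, each of the $D+1$ levels contributes $O(\epsilon^{-1}N\log^4N)$ reassignments to a phase. The total for a phase is thus $O(\epsilon^{-1}N\log^5N)$.

For the phases that begin at a power of two, the values of $N$ add up to at most $4n$. Every other phase either has the first positive value of $B$ or more than doubles a positive $B$. There are at most $1+\log\rho$ such phases, and each has $N\le2n$. $\square$

The algorithm does not need to know $n$ or $\rho$. Since it is deterministic, the theorem also holds when the input is chosen in response to its decisions.

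We next apply the algorithm to flows.

THEOREM 4.5. *Consider a directed network with a sink $z$ and $m\ge2$ arcs of unit capacity and nonnegative cost. Unit supplies arrive online at vertices other than $z$, and it is always possible to route all of them to $z$. For $0<\epsilon\le1$, an integral flow of cost at most $1+\epsilon$ times the minimum can be maintained with $O(\epsilon^{-1}m\log^5m\,\log(2\rho))$ changes of arc flows in total.*

PROOF. Make each vertex $a\ne z$ a server whose capacity is its out-degree, and make $z$ a server of unlimited capacity. Each arc $(a,b)$ becomes a client with two options. Server $a$ costs zero and means that the arc is empty. Server $b$ costs $c(a,b)$ and means that the arc is full. A supply at $a$ becomes a client whose only option is server $a$, at cost zero. There are at most $m$ supplies, and hence at most $2m$ clients.

Assignments now correspond to vectors $f\in\{0,1\}^m$ whose net outflow at each vertex other than $z$ is *at least* its supply. Such a vector contains a flow of no greater cost, so the two problems have the same minimum. We start the algorithm with a new phase at time $m$, when all the arc clients are present. In Steps 1 and 3 we always choose a flow.

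It remains to show that Step 2 produces a flow. Suppose $M_{d-1}$ is a flow $f$, and its $\kappa_d$-repair $f'$ has excess outflow at a vertex $a\neq z$. The difference $f'-f$ has nonnegative net outflow at every vertex other than $z$, and positive net outflow at $a$. It therefore contains a residual path $\Pi$ from $a$ to $z$.

The vector $f+\Pi$ is an assignment at time $t_{d-1}$. Since $M_{d-1}$ is $\kappa_{d-1}$-optimal, $c(\Pi)\ge-\kappa_{d-1}|\Pi|$. The vector $f'-\Pi$ is an assignment at the current time. Its cost including tolls is less than that of $f'$ by $c(\Pi)+\kappa_d|\Pi|>0$, a contradiction. Thus every checkpoint is a flow, and the count in Theorem 4.4 applies. $\square$

## 5. *Lower Bounds*

Our first lower bound applies even if the input is known in advance. With the trivial upper bound of $n^2$, it shows that the repair-and-retreat algorithm is within a factor of $O(\log^5n)$ of the best possible worst-case bound in terms of $n$, $\epsilon$, and $\rho\ge3$.

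THEOREM 5.1. *Let $n\ge6$, $0<\epsilon\le1$, and $\rho_0\ge3$. There is a bipartite instance with $n$ clients, servers of unit capacity, and $\rho\le\rho_0$ on which every sequence of $(1+\epsilon)$-approximate assignments makes $\Omega(n\min\{n,\epsilon^{-1}\log\rho_0\})$ reassignments.*

PROOF. Let $\lambda=1+2\epsilon$, $k=\min\{\lfloor n/3\rfloor,\lfloor\log_\lambda\rho_0\rfloor\}$, and $h=n-k-2\ge n/3$. There are inner servers $s_0,\ldots,s_h$ and outer servers $w_0,\ldots,w_k$.

First come $h$ *path clients*. The $i$th can use $s_{i-1}$ or $s_i$ at cost zero. Next come clients $a$ and $b$, which can use $s_0$ and $s_h$, respectively, at cost zero. In addition, $w_j$ is available at cost $\lambda^j$ to $a$ if $j$ is even and to $b$ if $j$ is odd. Finally come $k$ *blocking clients*. The $j$th can use only $w_{j-1}$, at cost zero.

There are too few inner servers for $a$, $b$, and the path clients, so one of $a$ and $b$ must use an outer server. After $j$ blocking clients have arrived, the minimum cost is $\lambda^j$. In particular, $\rho=\lambda^k\le\rho_0$.

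A $(1+\epsilon)$-approximate assignment must give $w_j$ to one of $a$ and $b$ and keep the other on its inner server. This forces all the path clients toward one end, and that end alternates with $j$. Hence there are at least $hk$ reassignments. $\square$

Replacing the cost $\lambda^j$ by $j+1$ and taking $k=\lfloor n/3\rfloor$ proves the $\Omega(n^2)$ bound for exact optimality mentioned in the introduction.

The second lower bound explains why we use several tolls. A $\kappa$-optimal assignment exceeds the minimum cost by at most $\kappa n$. It is therefore natural to fix $\kappa$ at about $\mathrm{opt}(n)/n$ and, after each arrival, to cancel cycles until $\kappa$-optimality is restored. This fails however the cycles are chosen.

THEOREM 5.2. *Let $\kappa>0$ and $n=2k^2$, where $k\ge2$. For every deterministic online algorithm whose assignment is always $\kappa$-optimal, there is a bipartite instance with $n$ clients, $\mathrm{opt}(n)=3\kappa n$, and $\rho\le2$ on which it makes $\Omega(n^{3/2})$ reassignments.*

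PROOF. Form $k$ disjoint *legs*. A leg has $k$ clients, inner servers $s_1,\ldots,s_k$, and outer servers $w_1,\ldots,w_k$, all of unit capacity. For $i<k$, its $i$th client can use $s_i$ or $s_{i+1}$ at cost zero. Its last client can use $s_k$ at cost zero, or $w_j$ at cost $3k(k+j)\kappa$. After the clients of the legs comes a *hub client*, which can use the server $s_1$ of any leg at cost zero.

The hub client pushes the last client of its leg onto an outer server. In a $\kappa$-optimal assignment no other leg uses an outer server, since moving at most $k$ clients would then save more than $k\kappa$. The outer server in use must also be a cheapest available one. Otherwise, moving at most $2k+1$ clients would save at least $3k\kappa$.

Now, $k^2-1$ times, introduce a client whose only option, of cost zero, is the outer server currently used by a leg client. The $k$ outer servers of each price lie in different legs. Thus the hub client changes legs at least $k(k-1)$ times, and each change moves $2k+1$ clients. The minimum cost rises from $3k(k+1)\kappa$ to $6k^2\kappa=3\kappa n$. $\square$

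## 6. *Remarks*

Several variants are covered by Theorem 4.4 as it stands. A client that may be rejected for a penalty is given a private server at that cost. The loss of one unit of server capacity is the arrival of a client with a single option of cost zero. A nondecreasing convex charge on the load of a server of finite capacity is represented by unit copies of the server, with the marginal charges added to the costs. In Theorem 4.5, integer capacities can be handled by parallel arcs, in which case $m$ becomes the total capacity.

The bound is amortized, and it has to be, since a single arrival can force a long augmenting path even when all costs are zero. Departures of clients are excluded for a similar reason. In the path of Theorem 5.1, clients that alternately occupy and release the two end servers force $\Omega(n)$ reassignments each.

The exponent five is probably not the best possible. Theorem 3.4 contributes three logarithmic factors, one more than the bound of [1] for the problem without costs. The hierarchy of checkpoints contributes the other two. We have also made no attempt to reduce the running time. It would be interesting to know whether, in the bipartite case, all the repairs can be found in time nearly linear in the size of the input.

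Finally, our algorithm depends on returning to stored assignments. Theorem 5.2 rules out a fixed threshold on the cycle mean, but it does not rule out a threshold that varies. We do not know whether a similar bound can be achieved by canceling minimum-mean cycles in the current assignment alone, with a suitable rule for when to start and stop.
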